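# The logistic maximum-likelihood estimator can miss the root-n rate at almost every parameter: a heavy-tailed example in dimension four and above

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X$ be a random vector in $\mathbb R^k$ whose label $Y\in\{0,1\}$ follows the logistic model with parameter $\theta$. For each $k\ge4$ we construct one distribution of $X$, with a density and all moments of order below 1, under which the maximum-likelihood estimator fails to be $\sqrt n$-consistent at Lebesgue-almost every $\theta$. For $k\ge5$ its error is at least of order $\sqrt{\log\log n/n}$, with probability at least $1/4$, along a sequence of sample sizes depending on $\theta$. The dimension four, the moment condition and this rate are best possible. For every distribution not concentrated on a proper subspace and almost every $\theta$, the error is almost surely $O(\sqrt{\log\log n/n})$, and it is $O_{\mathsf P}(n^{-1/2})$ if $k\le3$ or $\mathsf E|X|<\infty$.**

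***Index Terms*—Logistic classifier, maximum likelihood, rate of convergence, heavy tails.**

## I. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $X$ takes values in $E=\mathbb R^k$ and
$$\mathsf P_\theta(Y=1\mid X=x)=p_\theta(x)=\phi(\theta x),\qquad \phi(t)=\frac1{1+e^{-t}}.$$
Here $\theta x$ is the inner product. Throughout, the distribution $\mu$ of $X$ is assumed not to be concentrated on a proper linear subspace. As in [5], let $\bar P(E)$ be the set of pointwise limits of sequences of functions $p_\theta$, let $\hat p$ maximize the likelihood of the first $n$ observations over $\bar P(E)$, and put
$$d(p_1,p_2)=\int_E|p_1-p_2|\,\mathrm d\mu.$$
Almost surely, for large $n$ we have $\hat p=p_{\hat\theta}$, where $\hat\theta$ is the usual maximum-likelihood estimator (Lemma 2).

Kazakeviciute and Olivo [5] proved that $\hat p$ is uniformly consistent under a condition on $\mu$ that holds for every density. They assume no moments, and they present their theorem as a step towards convergence rates. The rate one expects is $n^{-1/2}$. It is classical when $\mathsf E|X|^2<\infty$ (see [4]), and finite-sample versions are known for Gaussian and other regular designs [1], [3]. Since large covariates only add Fisher information, one might think that they cannot slow the estimator down.

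The closest work on arbitrary designs is by Chardon, Pathak and Zhivotovskiy [2]. They show that the worst-case log-likelihood ratio has order $k\log(en/k)$ for $k\ge3$, and that it is unbounded already for $k=2$. In a worst-case bound, however, the design and the parameter may be chosen anew for each $n$. Such a bound does not tell what happens in one fixed model, still less at a typical parameter. Our main result is that the rate $n^{-1/2}$ can fail for one fixed $\mu$ at almost all parameters. "Almost every $\theta$" always refers to Lebesgue measure.

**Theorem 1.** *Let $k\ge4$. Put $b_n=\log\log n$ if $k\ge5$, and $b_n=\log\log\log n$ if $k=4$. There is a distribution $\mu$ on $\mathbb R^k$, with a density and with $\mathsf E|X|^q<\infty$ for all $0<q<1$, that has the following property. For almost every $\theta$ there is $c>0$ such that*
$$\mathsf P_\theta\Big\{d(\hat p,p_\theta)\ge c\sqrt{b_n/n}\Big\}\ge\frac14\quad\text{for infinitely many }n.$$
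*The same holds with $|\hat\theta-\theta|$ in place of $d(\hat p,p_\theta)$.*

The theorem of [5] applies to this $\mu$. It therefore cannot be strengthened to the parametric rate, even if uniformity is given up and a null set of parameters is discarded.

The second theorem shows that the example is extremal. Denote $\psi(t)=\log(1+e^t)$ and
$$m_\vartheta(x,y)=y\,\vartheta x-\psi(\vartheta x)\le0,\qquad \ell_n(\vartheta)=\sum_{i=1}^n m_\vartheta(X_i,Y_i),$$
$$\Lambda_n(\vartheta)=\ell_n(\vartheta)-\ell_n(\theta),\qquad \Lambda_n^*=\sup_\vartheta\Lambda_n(\vartheta),$$
where $\theta$ is the true parameter.

**Theorem 2.** *Let $\mu$ be any distribution on $\mathbb R^k$ that is not concentrated on a proper subspace. For almost every $\theta$ the following statements hold under $\mathsf P_\theta$.*

1. *Almost surely, $\limsup_n\Lambda_n^*/\log\log n\le1$ and $d(\hat p,p_\theta)=O(\sqrt{\log\log n/n})$.*
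2. *If $\mathsf E|X|<\infty$, then $d(\hat p,p_\theta)=O_{\mathsf P}(n^{-1/2})$.*
3. *If $k\le3$, then $d(\hat p,p_\theta)=O_{\mathsf P}(n^{-1/2})$.*

*The same bounds hold for $|\hat\theta-\theta|$.*

Section II collects properties of the likelihood. Section III constructs $\mu$, Section IV proves Theorem 1, and Section V proves Theorem 2. Section VI comments on the example. Positive constants $c,C$ may depend on $k,\mu,\theta$ and may change from line to line.

## II. Properties of the likelihood

The first lemma is a known type of bound on the sum of maximized likelihoods (compare [2]).

**Lemma 1.** *Let $q_\vartheta(y)$ be the probability of the label vector $y\in\{0,1\}^n$, given $X_1,\dots,X_n$. Then $\sum_y\sup_\vartheta q_\vartheta(y)\le(n+1)^k$. In particular, $\mathsf E_\theta e^{\Lambda_n^*}\le(n+1)^k$.*

*Proof:* Fix the $X_i$ and choose any $\vartheta_y$ for each $y$. Let $U_1,\dots,U_n$ be independent with distribution function $\phi$. Then $\sum_yq_{\vartheta_y}(y)$ is the expected number of $y$ such that $1_{\{U_i<\vartheta_yX_i\}}=y_i$ for all $i$. Almost surely the corresponding $\vartheta_y$ lie in different open cells of the arrangement of hyperplanes $\{\vartheta\mid\vartheta X_i=U_i\}$. There are at most $\sum_{i\le k}\binom ni\le(n+1)^k$ cells. ■

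**Lemma 2.** *For every $\theta$ there is $c>0$ such that, almost surely, the following holds for all large $n$. On the unit ball around $\theta$ we have $-\nabla^2\ell_n\succeq2cnI$. The function $\ell_n$ has a unique maximizer $\hat\theta$, we have $\hat p=p_{\hat\theta}$, and*
$$cn|\hat\theta-\theta|^2\le\Lambda_n^*\le(k+2)\log(n+1).\tag{1}$$

*Proof:* Choose $A$ such that $\mathsf EXX^{\top}1_{\{|X|\le A\}}$ is positive definite. The function $\psi''(\vartheta x)$ is bounded away from zero for $|x|\le A$ and $|\vartheta-\theta|\le1$. So the bound on the Hessian follows from the strong law of large numbers. The second inequality in (1) follows from Lemma 1 and the Borel–Cantelli lemma.

By strong concavity, the maximizer of $\ell_n$ over the closed ball satisfies the first inequality in (1). For large $n$ it is therefore an interior point, and hence the unique global maximizer. Concavity now gives $\ell_n(\vartheta)\to-\infty$ as $|\vartheta|\to\infty$. An element of $\bar P(E)$ that is not of the form $p_\vartheta$ is a limit along parameters tending to infinity, so its likelihood is zero. ■

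**Lemma 3.** *Let $f$ be bounded, continuous and nondecreasing. For almost every $\theta$ there is $C$ such that, for all $\vartheta$,*
$$\int|f(\vartheta x)-f(\theta x)|\,\mathrm d\mu\le C|\vartheta-\theta|.$$
*Moreover, for every $\theta$ there is $c>0$ such that $d(p_\vartheta,p_\theta)\ge c|\vartheta-\theta|$ whenever $|\vartheta-\theta|\le1$.*

*Proof:* Let $E_i=\{x\mid |x_i|=\|x\|_\infty\}$ and $F_i(\theta)=\int_{E_i}\operatorname{sign}(x_i)f(\theta x)\,\mathrm d\mu$. Put $t=\|\vartheta-\theta\|_1$. On $E_i$ we have $|\vartheta x-\theta x|\le t|x_i|$, so the integral in the statement is at most
$$\sum_{i=1}^k\big(F_i(\theta+te_i)-F_i(\theta-te_i)\big).$$
Each $F_i$ is bounded, continuous and nondecreasing in $\theta_i$. By Lebesgue's theorem on monotone functions and Fubini's theorem, $\partial F_i/\partial\theta_i$ exists and is finite almost everywhere. This proves the first claim.

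For the second, take $A$ as in Lemma 2. Then $|p_\vartheta(x)-p_\theta(x)|\ge c|(\vartheta-\theta)x|$ for $|x|\le A$, and $h\mapsto\int_{|x|\le A}|hx|\,\mathrm d\mu$ is a norm. ■

By Lemmas 2 and 3, it suffices to prove the error bounds of both theorems for $|\hat\theta-\theta|$. The next lemma is needed only for $k\le3$.

**Lemma 4.** *For all $\theta$, $n$, $y>0$ and every nonrandom affine line $\mathcal L\subset\mathbb R^k$,*
$$\mathsf P_\theta\Big\{\sup_{\mathcal L}\Lambda_n>y\Big\}\le512/y.$$

*Proof:* Condition on the $X_i$ and parametrize $\mathcal L$ affinely by $\vartheta(t)$. Write $p_\theta(X_i)=\sin^2\alpha_i$ and $p_{\vartheta(t)}(X_i)=\sin^2(\alpha_i+\gamma_i(t))$, with both angles in $(0,\pi/2)$. The variables $\varepsilon_i=(Y_i-\sin^2\alpha_i)/(\sin\alpha_i\cos\alpha_i)$ are independent, with mean 0 and variance 1. The square root of the $i$th likelihood ratio equals $\cos\gamma_i+\varepsilon_i\sin\gamma_i$. Put $c_i=\sin\gamma_i$. The inequalities $\log w\le2(\sqrt w-1)$ and $2(\cos\gamma-1)\le-\sin^2\gamma$ give
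$$\Lambda_n(\vartheta(t))\le\sum_i\big(2\varepsilon_ic_i(t)-c_i(t)^2\big).\tag{2}$$

Each $c_i$ is monotone. Changing the signs of both $c_i$ and $\varepsilon_i$ where necessary, we make all $c_i$ nondecreasing. Splitting them into positive and negative parts divides the right side of (2) into two sums of the same form. After reversing $t$ in the second, both have nonnegative nondecreasing $c_i$. It is enough to show that the supremum of such a sum exceeds $y$ with probability at most $128/y$.

Let $J_v=\{t\mid\sum_ic_i(t)^2\le v\}$ be nonempty, and put $\bar c_i=\sup_{J_v}c_i$. By monotonicity, $\sum_i\bar c_i^2\le v$. For $t\in J_v$,
$$\sum_i\varepsilon_ic_i(t)=\int_0^1\sum_i\varepsilon_i\bar c_i1_{\{c_i(t)>u\bar c_i\}}\,\mathrm du.$$
For fixed $u$, the set of contributing indices increases with $t$. Doob's and Jensen's inequalities therefore give $\mathsf E\sup_{J_v}(\sum_i\varepsilon_ic_i)^2\le4v$.

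If the sum in (2) exceeds $y$ at $t$, take the least integer $m\ge0$ with $t\in J_{2^my}$. Then $\sum_i\varepsilon_ic_i(t)>2^{m-2}y$. The probability of this for some $m$ is at most $\sum_{m\ge0}64\cdot2^{-m}/y=128/y$. ■

## III. Construction of $\mu$

Let $k\ge4$. We write $E=\mathbb R^{k-2}\times\mathbb R\times\mathbb R$, $x=(x^a,x^b,x^s)$ and $\theta=(a,b,s)$. Put $r=\min(k-2,3)$ and identify $\mathbb R^r$ with the span of the first $r$ coordinate vectors of $\mathbb R^{k-2}$.

The distribution has two kinds of distant points. A *bait* occasionally receives an unlikely label, and a tiny change of $a$ then raises the likelihood considerably. A *wall* has an almost deterministic label and carries almost no Fisher information. It forbids that change of $a$ unless $b$ moves too, by much more than $n^{-1/2}$. We repeat this configuration periodically and at infinitely many scales.

One bait must be adjustable without harm to the others. The next lemma provides this. Its case $r=3$ is an integer version of the circle in [5, Section VI], each point of which can be singled out by a linear form. That designs in two and three dimensions can produce large likelihood ratios is known from [2].

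**Lemma 5.** *Let $M\ge16$. Put $K=\lfloor\sqrt{M/3}\rfloor$ if $r=3$, and $K=\lfloor\log_4M\rfloor$ if $r=2$. There are distinct nonzero $z_1,\dots,z_K\in\mathbb Z^r$ and $u_1,\dots,u_K\in\mathbb R^r$, all of $\ell_1$-norm at most $M$, such that*
$$u_iz_i=1,\qquad-M\le u_iz_l\le1,\qquad\sum_l(u_iz_l)^+\le4.$$

*Proof:* For $r=3$ take $z_l=(1,l,l^2)$ and $u_i=(1-i^2,2i,-1)$, so that $u_iz_l=1-(l-i)^2$. For $r=2$ take $z_l=2^l(1,l)$ and $u_i=2^{-i}(1+i,-1)$, so that $u_iz_l=2^{l-i}(1+i-l)$, and use $\sum_{m\ge0}(1+m)2^{-m}=4$. ■

The construction proceeds in stages $j\ge j_0$, where $j_0$ is large. At stage $j$ put
$$n_j=\lceil e^{j^4}\rceil,\qquad M_j=j^{1/15},\qquad T_j=M_j^2,\qquad L_j=e^{j^2}\sqrt{n_j}.$$
Take $K_j,z_l,u_l$ from Lemma 5 with $M=M_j$, and put
$$g_j=\log K_j,\qquad B_j=\sqrt{n_jg_j}.$$
Then $K_j\le M_j$, $n_{j-1}/n_j\le e^{-j^3}$, and $g_j$ has the order of $b_{n_j}$ from Theorem 1. We omit the index $j$ when the stage is clear.

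Each stage has shifts $\xi\in[0,T]^r$ and $\eta,\zeta\in[0,T]$, to be chosen in Lemma 6. For $l\le K$ and integers $|m|\le L$, define
$$x_{l,m}=(Lz_l,\ 0,\ \xi z_l+\eta+mT),\qquad w_{l,m}=e^j(Lz_l,\ -B,\ \xi z_l+\zeta+mT).$$
Spread mass $1/n_j$ uniformly over the ball of radius $1/j$ around each $x_{l,m}$, and call its points *baits of type $l$*. Spread mass $j/n_j$ uniformly over the ball of radius $1/j$ around each $w_{l,m}$, and call its points *walls of type $l$*.

If $j_0$ is large, then, whatever the shifts, all these balls are disjoint from each other and from the unit ball, and
$$|x|\le e^{2j^2}\sqrt{n_j}\ \text{ on stage }j,\qquad\mu(\text{stage }j)\le e^{2j^2}/\sqrt{n_j}.\tag{3}$$
We take $j_0$ so large that the stages have total mass at most $1/2$, and spread the remaining mass uniformly over the unit ball. This defines $\mu$. It has a density, and (3) gives $\mathsf E|X|^q\le1+\sum_je^{4j^2}n_j^{(q-1)/2}<\infty$ for $0<q<1$.

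Call stage $j$ *resonant* for $\theta$ if, for each $l\le K$, it has a bait ball and a wall ball of type $l$ on which, respectively,
$$|\theta x+g|\le\tfrac12,\qquad|e^{-j}\theta x+1|\le\tfrac12.\tag{4}$$
These balls and their points are called *active*. We choose the shifts by random translation, a device used to construct almost everywhere divergence in harmonic analysis (see [7]).

**Lemma 6.** *The shifts can be chosen so that almost every $\theta$ has $s\ne0$ and the following two properties.*

1. *Infinitely many stages are resonant for $\theta$.*
2. *For all large $j$, every wall of stage $j$ satisfies $|\theta x|\ge j^5$.*

*Proof:* Choose all shifts independently and uniformly. By Fubini's theorem it suffices to show that, for fixed $\theta$ with $s\ne0$, both properties hold almost surely. We have
$$\begin{aligned}\theta x_{l,m}+g&=(La+s\xi)z_l+(s\eta+g)+msT,\\ e^{-j}\theta w_{l,m}+1&=(La+s\xi)z_l+(s\zeta-Bb+1)+msT.\end{aligned}$$
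Consider the first $r$ coordinates of $La+s\xi$, together with $s\eta+g$ and $s\zeta-Bb+1$. These $r+2$ numbers are independent and uniform modulo $sT$. Let $A_j$ be the event that all of them are within $1/(5M)$ of $sT\mathbb Z$. For large $j$,
$$\mathsf P(A_j)=\Big(\frac2{5|s|M^3}\Big)^{r+2}\ge\frac cj.$$
The $A_j$ are independent, so almost surely infinitely many occur.

Recall that $z_l$ is an integer vector with $\|z_l\|_1\le M$. So on $A_j$ each of the two displayed expressions has absolute value at most $2/5$ for a suitable integer $m$. For large $j$ this integer satisfies $|m|\le CLM/T\le L$. Passing from a centre to another point of its ball changes $\theta x$ by at most $|\theta|/j$. Hence (4) holds on $A_j$ for large $j$.

For the second property, note that $e^{-j}\theta w_{l,m}$ modulo $sT$ is uniform and does not depend on $m$. The probability that $|\theta w_{l,m}|<2j^5$ for some $l,m$ is thus at most $4Kj^5e^{-j}/(|s|T)$, which is summable. ■

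Fix such shifts. Until the end of Section IV, $\theta$ is a parameter with the properties in Lemma 6. Let $O_j$ be the union of the unit ball and all stages before $j$.

**Lemma 7.** *We have*
$$J:=\int\psi''(\theta x)(x^b)^2\,\mathrm d\mu<\infty,\qquad\int_{O_j}\psi''(\theta x)|x^a|^2\,\mathrm d\mu\le Cj^2e^{2(j-1)^2}.$$

*Proof:* Since $\psi''(t)\le e^{-|t|}$, Lemma 6 and (3) show that $\psi''(\theta x)|x|^2$ is bounded on the union of all walls and the unit ball. Baits have $|x^b|\le1$, so $J<\infty$.

At the bait centres of one type in stage $i$, the values of $\theta x$ form an arithmetic progression with step at least $|s|$. The integral of $\psi''(\theta x)$ over the baits of stage $i$ is therefore at most $CK_i/n_i$. These baits have $|x^a|\le2L_iM_i$, so they contribute at most $CK_iM_i^2e^{2i^2}\le Cie^{2i^2}$ to the second integral. Now sum over $i<j$. ■

## IV. Slow convergence

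Let $j\to\infty$ through resonant stages, and put $n=n_j$ and $\rho=\sqrt{g/n}$. Fix $\kappa\in(0,1/2]$ with $16\kappa J\le1/100$. For $i\le K$ define
$$h_i=\kappa g\,(u_i/L,\ 1/B,\ 0).$$
Then $|h_i|\le\rho$ for large $j$. On the baits and the walls of type $l$ in stage $j$ we have, respectively,
$$h_ix=\kappa g\,u_iz_l+o(1),\qquad e^{-j}h_ix=\kappa g\,(u_iz_l-1)+o(1).\tag{5}$$
All estimates in this section are uniform in $i$. Call an observation a *surprise of type $i$* if its covariate is an active bait of type $i$ in stage $j$ and its label is 1.

**Lemma 8.** *There is $\delta>0$ with the following property. For each large resonant $j$ and each $i\le K$ there is an event $\mathcal E_i$, determined by the first $n-1$ observations, with $\mathsf P_\theta(\mathcal E_i)\ge49/50$. If $\mathcal E_i$ occurs, the $n$th observation is a surprise of type $i$, and there is no other surprise, then*
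$$\Lambda_n(\theta+h_i)>\sup_{|h|\le\delta\rho}\Lambda_n(\theta+h).\tag{6}$$

*Proof:* We divide the non-surprises among the first $n-1$ observations into four groups and bound their contributions to $\Lambda_n(\theta+h)$. Each sum below runs over the observations of the group in question.

*Group 1: covariates in $O_j$.* By (3), $|hx|\le1$ for $x\in O_j$ and $|h|\le\rho$. Put
$$S=\sum(Y-p_\theta(X))X,\qquad Q=\sum\psi''(\theta X)XX^{\top}.$$
Since $|\psi'''|\le\psi''$, Taylor's formula places the contribution at such $h$ between $hS-2h^{\top}Qh$ and $hS-\frac16h^{\top}Qh$. The vector $S$ lies in the range of $Q$. So the upper bound is at most $\frac32S^{\top}Q^+S$, where $Q^+$ is the pseudoinverse, and this variable has mean at most $3k/2$. By Lemma 7,
$$\mathsf E(h_iS)^2=\mathsf E\,h_i^{\top}Qh_i\le2\kappa^2g^2n\Big(\frac J{B^2}+\frac{CM^2j^2e^{2(j-1)^2}}{L^2}\Big)=2\kappa^2gJ+o(1).$$
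Thus $\mathsf P\{2h_i^{\top}Qh_i>\kappa g/4\}\le1/100+o(1)$. With probability at least $99/100-o(1)$, the contribution is therefore at most $g^{2/3}$ for all $|h|\le\rho$, and at least $-\kappa g/4-g^{2/3}$ at $h_i$.

*Group 2: active baits of stage $j$ with label 0.* For every $h$ the contribution is at most $\sum e^{\theta X}$, which has mean at most $e^{1/2}$ by (4). At $h_i$ it is at least $-\sum e^{(\theta+h_i)X}$. By (4), (5) and Lemma 5, the mean of the last sum is at most
$$\frac eK\sum_lK^{(u_iz_l)^+}\le\frac eK\sum_l\big(1+K(u_iz_l)^+\big)\le5e.$$
Both sums are thus at most $g^{2/3}$ with probability $1-o(1)$.

*Group 3: points of stages $t>j$ with $|\theta x|\le\rho|x|+j^5$.* By (3), such a point has $|\theta x|\le2\rho e^{2t^2}\sqrt{n_t}$. The values of $\theta x$ at the centres of stage $t$ form $2K_t$ arithmetic progressions with steps at least $|s|$. Hence at most $CK_t\rho e^{2t^2}\sqrt{n_t}$ balls of stage $t$ contain such points, and each has mass at most $t/n_t$. The expected size of the group is at most
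$$C\sum_{t>j}t^2e^{2t^2}\sqrt{gn/n_t}\le C\sum_{t>j}t^3e^{2t^2-t^3/2}=o(1).$$
So the group is empty with probability $1-o(1)$.

*Group 4: all remaining points.* Put $\sigma(x)=\operatorname{sign}(\theta x)$ and
$$\gamma(x)=\min\{\sigma(x)\,\theta x,\ \sigma(x)(\theta+h_i)x\}.$$
The remaining points of later stages have $\gamma\ge j^5$. For stage $j$ we use (4), (5) and $gM=o(T)$. Active walls have $\gamma\ge e^j/4$, because $u_iz_l\le1$. Inactive walls have $\gamma\ge e^j|s|T/2$. Baits that lie $m\ge1$ steps from the active ball of their type have $\gamma\ge m|s|T/2$. Therefore
$$\mathsf E\sum e^{-\gamma(X)}\le ne^{-j^5}+2K\sum_{m\ge1}e^{-m|s|T/2}=o(1).$$
A label at $x$ differs from $1_{\{\sigma(x)>0\}}$ with probability at most $e^{-\gamma(x)}$. So, with probability $1-o(1)$, no label in the group does so, and $\sum e^{-\gamma(X)}\le1$. With probability $1-o(1)$ the group also contains an active wall $w$ of type $i$, since that ball has mass $j/n$.

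On these events both $m_\theta(X,Y)$ and $m_{\theta+h_i}(X,Y)$ lie in $[-e^{-\gamma(X)},0]$ throughout the group. The contribution at $h_i$ is thus at least $-1$. For every $h$ it is at most
$$1+m_{\theta+h}(w,0)\le1-((\theta+h)w)^+\le1-e^{-j}(\theta+h)w\le\tfrac52-e^{-j}hw.$$

Let $\mathcal E_i$ be the intersection of the events described for the four groups. For large $j$ its probability is at least $49/50$.

*The last observation.* A surprise $(x,1)$ of type $i$ contributes $hx-\psi((\theta+h)x)+\psi(\theta x)$. By (4) and (5), this is at most $hx+1$ for every $h$, and at least $\kappa g-2$ at $h_i$.

Consider $v=x-e^{-j}w$. We have $|v^a|\le1$, $|v^b|\le B+1$ and, by (4), $|\theta v|\le g+2$. Since $s\ne0$, it follows that $|v|\le C_1B$, where $C_1$ depends only on $\theta$. Note that $B\rho=g$. Adding all contributions, we get for $\delta\le1$
$$\Lambda_n(\theta+h_i)\ge\tfrac34\kappa g-2g^{2/3}-3,\qquad\sup_{|h|\le\delta\rho}\Lambda_n(\theta+h)\le C_1\delta g+2g^{2/3}+4.$$
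As $g\to\infty$, the choice $\delta=\min\{1,\kappa/(2C_1)\}$ gives (6). ■

*Proof of Theorem 1:* Let $\lambda/n$ be the probability that one observation is a surprise. By (4),
$$K\phi(-g-\tfrac12)\le\lambda\le K\phi(-g+\tfrac12),$$
so $0.6\le\lambda\le1.65$ for large $j$. The event (6) is symmetric in the observations. Summing over the position and the type of a single surprise, we see from Lemma 8 that (6) has probability at least
$$\lambda\Big(\big(1-\tfrac\lambda n\big)^{n-1}-\tfrac1{50}\Big)=\lambda\big(e^{-\lambda}-\tfrac1{50}\big)+o(1)\ge0.28-o(1).$$
On this event no maximizer of $\ell_n$ lies within $\delta\rho$ of $\theta$. By Lemmas 2 and 3, for all large resonant $j$,
$$\mathsf P_\theta\big\{|\hat\theta-\theta|>\delta\rho,\ \ d(\hat p,p_\theta)\ge c\delta\rho\big\}\ge\tfrac14.$$
Finally, $\rho$ has the order of $\sqrt{b_n/n}$, and infinitely many stages are resonant. ■

## V. Upper bounds

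In this section $\mu$ is again arbitrary. We prove the three parts of Theorem 2 in turn. The first combines mixture martingales (see [6]) with a familiar inequality for log-concave densities.

*Proof of part 1:* Let $\pi$ be the uniform distribution on a closed ball $\Theta$. Draw $\theta$ from $\pi$, and then the data from $\mathsf P_\theta$. By Fubini's theorem it suffices to prove the claim almost surely in this experiment, for every $\Theta$.

The posterior density with respect to $\pi$ is $f_n=e^{\ell_n}/\int e^{\ell_n}\mathrm d\pi$. It is log-concave. Let $F_n\ge1$ be its maximum on $\Theta$, attained at $\tilde\theta$. For $0<\alpha<1$, the conditional mean of $(F_n/f_n(\theta))^\alpha$, given the first $n$ observations, equals
$$\int F_n^\alpha f_n^{1-\alpha}\,\mathrm d\pi\le\int f_n\big(\alpha\tilde\theta+(1-\alpha)\vartheta\big)\,\pi(\mathrm d\vartheta)\le(1-\alpha)^{-k}.\tag{7}$$
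For integers $m\ge0$ let $\tau_m=\inf\{n\mid F_n\ge e^m\}$. This stopping time depends only on the data, so (7) also holds at $\tau_m$ on $\{\tau_m<\infty\}$.

Given $\theta$, the sequence $1/f_n(\theta)=\int e^{\Lambda_n}\mathrm d\pi$ is a positive martingale. Condition on $\theta$ and on the data up to $\tau_m$. By the maximal inequality, $\sup_{n\ge\tau_m}f_{\tau_m}(\theta)/f_n(\theta)$ exceeds $y$ with probability at most $1/y$, so its moment of order $\alpha$ is at most $1/(1-\alpha)$. Hence
$$\mathsf E\Big[1_{\{\tau_m<\infty\}}\sup_{n\ge\tau_m}\big(e^m/f_n(\theta)\big)^\alpha\Big]\le(1-\alpha)^{-k-1}.$$

Fix $\beta>1$ and choose $\alpha\in(1/\beta,1)$. Apply the Borel–Cantelli lemma, and use $\sup_n1/f_n(\theta)<\infty$ for the finitely many exceptional $m$. Almost surely there is then a finite $Z$ such that $e^m/f_n(\theta)\le Z(1+m)^\beta$ for all $m$ and all $n\ge\tau_m$. Taking $m=\lfloor\log F_n\rfloor$ gives
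$$\log F_n-\log f_n(\theta)\le\beta\log(1+\log F_n)+O(1).\tag{8}$$

By Lemma 1,
$$\mathsf Ef_n(\theta)=\mathsf E\sum_y\frac{\int q_\vartheta(y)^2\,\mathrm d\pi}{\int q_\vartheta(y)\,\mathrm d\pi}\le(n+1)^k.$$
So almost surely $\log f_n(\theta)\le(k+2)\log(n+1)$ for large $n$, and (8) implies $\log F_n=O(\log n)$. For large $n$ we have $\hat\theta\in\Theta$ by Lemma 2, and then the left side of (8) is $\Lambda_n^*$. Thus $\Lambda_n^*\le\beta\log\log n+O(1)$. Let $\beta\downarrow1$ and apply (1). ■

*Proof of part 2:* Since $\int\psi''=1$, we have $\int_{|\theta|\le A}\psi''(\theta x)\,\mathrm d\theta\le(2A)^{k-1}/|x|$. If $\mathsf E|X|<\infty$, it follows that $\mathsf E\psi''(\theta X)|X|^2<\infty$ for almost every $\theta$. For such $\theta$ the score satisfies $\nabla\ell_n(\theta)=O_{\mathsf P}(\sqrt n)$. By (1) and concavity,
$$cn|\hat\theta-\theta|^2\le\Lambda_n^*\le|\hat\theta-\theta|\,|\nabla\ell_n(\theta)|,$$
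which gives the claim. ■

*Proof of part 3:* We first control the direction of $\theta$ itself. At most two directions then remain, and Lemma 4 handles them. We work on events of probability tending to one on which the conclusions of Lemma 2 hold.

*Step 1.* Let $H(t)=\psi(t)-t\phi(t)$, the entropy of a label with success probability $\phi(t)$. It is the difference of two bounded continuous nondecreasing functions. Fix $\theta\ne0$ at which Lemma 3 holds for both, and put
$$G_n(\vartheta)=\ell_n(\theta)+\sum_{i=1}^nH(\vartheta X_i).$$
Differentiation gives, for $t>0$,
$$\vartheta\,\nabla\ell_n(\vartheta)=\Lambda_n(\vartheta)+G_n(\vartheta),\qquad\frac{\mathrm d}{\mathrm dt}\frac{\Lambda_n(t\vartheta)}t=\frac{G_n(t\vartheta)}{t^2}.\tag{9}$$

The variable $m_\theta(X,Y)$ has mean $-\mathsf EH(\theta X)$ and finite variance. Affine half-spaces form a Vapnik–Chervonenkis class, so their empirical probabilities have uniform error $O_{\mathsf P}(n^{-1/2})$ (see [8, Chapter 19]). As $H$ has bounded variation, the same is true of the empirical means of $H(\vartheta X)$, uniformly in $\vartheta$. With Lemma 3 this gives $Z_n=O_{\mathsf P}(1)$ such that
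$$|G_n(\vartheta)|\le Z_n\sqrt n+Cn|\vartheta-\theta|\quad\text{for all }\vartheta.\tag{10}$$

*Step 2.* Write $\hat\theta=\hat t(\theta+\hat v)$ with $\hat v\perp\theta$. By (1), both $\hat t-1$ and $\hat v$ are $O_{\mathsf P}(\sqrt{\log n/n})$. Integrating the second identity in (9) between 1 and $\hat t$, and using (1) and (10), we get $\Lambda_n(\theta+\hat v)=O_{\mathsf P}(\log n)$.

By the first identity in (9), the derivative of $t\mapsto\ell_n(t(\theta+\hat v))$ at $t=1$ then has absolute value at most $O_{\mathsf P}(\sqrt n)+Cn|\hat v|$. This derivative vanishes at $\hat t$, and between 1 and $\hat t$ the second derivative is at most $-2cn|\theta|^2$. After enlarging $Z_n$ and $C$, we obtain
$$|\hat t-1|\le Z_n/\sqrt n+C|\hat v|.\tag{11}$$
It remains to prove that $\hat v=O_{\mathsf P}(n^{-1/2})$, which is trivial for $k=1$.

*Step 3.* Let $\|\cdot\|$ be the maximum norm in an orthonormal basis of $\theta^\perp$. Fix $R>0$, put $\rho=R/\sqrt n$, and let $n$ be large. The constants below do not depend on $R$. Suppose that $Z_n\le R$ and $\|\hat v\|\ge\rho$. Then $|\hat t-1|\le C\|\hat v\|$ by (11).

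For $0\le\lambda\le1$ we have $\theta+\lambda(\hat\theta-\theta)=t(\theta+v)$, where $t=1+\lambda(\hat t-1)\in[1/2,2]$ and $v=\lambda\hat t\hat v/t$. Choose $\lambda$ so that $\|v\|=\rho$. Then $|t-1|\le C\rho$, and concavity and (1) give
$$\Lambda_n(t(\theta+v))\ge\lambda\Lambda_n^*\ge cn\lambda^2|\hat\theta-\theta|^2\ge cR^2/4.$$
Replace $t$ by the nearest $t'\in1+\epsilon\rho\mathbb Z$, where $0<\epsilon\le1$. By (9) and (10), this changes $\Lambda_n(t(\theta+v))/t$ by at most $C\epsilon R^2$. For a small constant $\epsilon$ we therefore still have $\Lambda_n(t'(\theta+v))>c'R^2$ with a constant $c'>0$.

There are at most $C/\epsilon$ possible values of $t'$. Since $k\le3$, for each of them the set $\{t'(\theta+v)\mid v\perp\theta,\ \|v\|=\rho\}$ is covered by four nonrandom lines. By Lemma 4,
$$\limsup_n\mathsf P_\theta\{\sqrt n\|\hat v\|\ge R\}\le\limsup_n\mathsf P_\theta\{Z_n>R\}+C/R^2.$$
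The right side tends to zero as $R\to\infty$. ■

## VI. Discussion

The slow rate in Theorem 1 is caused by the estimator. The observations with $|X_i|\le1$ follow the same logistic model with bounded covariates. Maximum likelihood applied to them alone is $\sqrt n$-consistent for every $\theta$, and by Lemma 3 it attains this rate in the distance $d$ for almost every $\theta$. In our example, discarding correctly specified observations thus improves the rate at almost every parameter.

The unfavourable sample sizes have to depend on $\theta$. Indeed, (7) and (1) show that $\sqrt n|\hat\theta-\theta|$ is bounded in probability when $\theta$ is drawn uniformly from a ball. So at each sample size only a small fraction of the parameters is badly estimated, although almost every parameter belongs to that fraction infinitely often. Kolmogorov's Fourier series, which converges in measure but diverges almost everywhere, behaves in the same way.

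Theorems 1 and 2 show that almost-everywhere failure of $\sqrt n$-consistency is possible exactly when $k\ge4$, and that it is then compatible with $\mathsf E|X|^q<\infty$ exactly when $q<1$. They also identify the largest possible loss, a factor $\sqrt{\log\log n}$, for $k\ge5$. For $k=4$ they only place it between $\sqrt{\log\log\log n}$ and $\sqrt{\log\log n}$, and we do not know its exact order.
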